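\documentclass[10pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\pa}{pa}


\begin{document}

\title{Switching the Partition Stabilises Blocked Particle Filtering\\ in Detectable Dynamic Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Blocked particle filters avoid the curse of dimensionality by forcing independence across the blocks of a partition. Their known guarantees concern strongly mixing fields with weak interactions. Bertoli and Bishop (2014) proposed changing the partition over time, in order to spread the resulting bias evenly. We show that changing the partition has a more basic effect: it makes the filter stable. We consider fields with Lipschitz dynamics and additive Gaussian noise. They may be strongly coupled, unstable and partially observed, provided that they are detectable. For linear models this only says that the Kalman covariance is bounded. If the block borders visit each site rarely enough, then blocks of bounded size track the signal to the order of the noise, at every site and time and in every dimension. The spatially smoothed bias bound also holds, up to a remainder that is zero for linear models and exponentially small for small noise. For bounded drifts, both statements pass to the particle algorithm. Switching cannot be omitted. For every $m$ there is a stable linear field on which every nontrivial cycle of at most $m$ partitions diverges exponentially at every site, however large the blocks are.
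\end{abstract}

\section{Introduction}

The nonlinear filter is the conditional law of a hidden signal given the observations so far. It obeys a recursion that can seldom be carried out exactly, and a particle filter replaces it by a recursion on weighted samples \cite{gordon,doucet}. When the filter forgets its past, sampling errors do not build up, and the approximation holds uniformly in time \cite{delmoral}.

The difficulty is the dimension. The standard algorithm typically needs a number of particles that is exponential in the number of observed sites \cite{bickel,snyder}. The usual remedy is localisation, in which each part of the state is corrected using nearby observations only.

Localisation changes the recursion itself. This matters most in the setting of data assimilation, where sites are strongly coupled, the dynamics amplify errors, and much of the state is never measured. An unobserved unstable variable is then kept under control through its correlations with observed ones. Localisation discards some of those correlations, so it is unclear whether a localised filter will follow the signal at all.

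\subsection{Background: The Motivating Paper}

Rebeschini and van Handel \cite{rvh} introduced the block particle filter. It fixes a partition of the sites and, at each step, replaces the predicted law by the product of its block marginals. They bounded its local error uniformly in time and dimension when the transition densities are close to constant. In \cite{rvh2} they allowed any uniformly mixing single-site dynamics, still with weak interactions. Their bias bound is small in the middle of a block and is not small at its border.

Bertoli and Bishop \cite{bb} proposed cycling through $m$ partitions $\cK_1,\dots,\cK_m$. Under the hypothesis of \cite{rvh}, they state that the bias at a site $v$, averaged over one cycle, is at most a constant times
\begin{equation}\label{eq:vartheta}
 \vartheta_m(v)=\frac1m\sum_{j=1}^m e^{-\beta d(v,\partial K_j(v))},
\end{equation}
where $K_j(v)$ is the block of $\cK_j$ containing $v$. They also suggest that several partitions may make the algorithm more robust. In the weakly interacting regime, however, a fixed partition is already stable, so a gain of this kind cannot be seen there. We take the algorithm and the question from \cite{bb}, but none of its estimates.\footnote{The inequality $|ax-b/x|\le|a-b|x^2$, which \cite[Lemma 3]{bb} uses to pass from one partition to the next, fails when $a=b$ and $x>1$.}

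Later bounds for blocked filters, such as \cite{bb2,ningionides,ning}, also rest on the perturbative method of \cite{rvh}. Related restrictions appear in Gaussian filtering. Tong \cite{tong} assumes that the covariance of a localised ensemble Kalman filter keeps a stable local structure, and verifies this for weak interactions. Cheng, Sanz-Alonso and Waniorek \cite{cheng} allow unstable subsystems that are weakly coupled to each other. Bishop, Del Moral and Pathiraja \cite{bdp} treat block projections of the Kalman--Bucy filter when the model has the same block structure. For the exact filter, Sanz-Alonso and Stuart \cite{sas} prove accuracy for partially observed chaotic signals. Their argument uses the optimality of the conditional mean, which a blocked filter does not have.

\subsection{Contribution}

We analyse the algorithm of \cite{bb}, unchanged, for fields with additive Gaussian noise. The hypotheses of mixing and weak interaction are replaced by detectability. We prove the following.
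\begin{enumerate}
\item If the borders move fast enough and return rarely enough, the ideal blocked filter has mean square error of the order of the noise variance. This holds at every noise level, site and time, including sites that lie on a border (Theorem \ref{thm:track}).
\item For the same schedules and smooth models, the bias is bounded by \eqref{eq:vartheta} plus a remainder. The remainder is zero for linear models and exponentially small in the inverse noise variance otherwise (Theorem \ref{thm:bias}).
\item For bounded drifts, the particle algorithm satisfies both bounds up to a sampling error that is uniform in time and dimension (Theorem \ref{thm:particle}).
\item For a fixed partition, or a cycle whose length is prescribed in advance, the first two conclusions are false at every block size (Theorem \ref{thm:lower}).
\end{enumerate}
Thus larger blocks cannot replace switching. To our knowledge these are the first guarantees for a blocked nonlinear filter under detectability, and the first proof that changing the partition can be necessary. There is an analogy in decentralised control, where time-varying feedback can remove fixed modes that defeat all time-invariant controllers \cite{andersonmoore}.

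\subsection{Paper Organization}

Section 2 gives the model and Section 3 the algorithm. Section 4 states the results and outlines the proofs. Section 5 discusses the hypotheses and constructs suitable schedules. Sections 6--9 prove the four theorems in order.

\section{Problem Setup}

Let $G=(V,E)$ be a finite connected graph with distance $d$, and let $N(v)=\{w:d(v,w)\le1\}$. A longer interaction range is handled by adding edges. We assume polynomial growth:
\begin{equation}\label{eq:growth}
 |\{w:d(v,w)\le r\}|\le\Delta r^D\qquad(v\in V,\ r\ge1).
\end{equation}
Each site carries a state and an observation in $\R^k$. The initial state $X_0$ is deterministic, and for $n\ge1$
$$
 X_n^v=a_n^v(X_{n-1}^{N(v)})+\sigma\xi_n^v,\qquad Y_n^v=h_n^v(X_n^v)+\sigma\eta_n^v .
$$
Here $\sigma>0$, and the $\xi_n^v,\eta_n^v$ are independent standard Gaussian vectors. We write $a_n=(a_n^v)_{v\in V}$ and $h_n=(h_n^v)_{v\in V}$, and $|\cdot|$ is the Euclidean norm. The map $h_n^v$ may ignore some coordinates or vanish altogether.

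\begin{assumption}[Lipschitz and Detectable]\label{as:det}
All the maps $a_n^v$ and $h_n^v$ are $L$-Lipschitz. For every $n$ and all sequences $x_0,\dots,x_n$ and $x_0',\dots,x_n'$ in $(\R^k)^V$ with $x_0=x_0'$,
\begin{equation}\label{eq:det}
 \sum_{t=1}^n|x_t-x_t'|^2\le\Gamma\sum_{t=1}^n\Big(|x_t-x_t'-a_t(x_{t-1})+a_t(x_{t-1}')|^2+|h_t(x_t)-h_t(x_t')|^2\Big).
\end{equation}
\end{assumption}

In words, two trajectories with similar driving noise and similar outputs must be close. This is an $\ell^2$ form of the incremental input/output-to-state stability of Sontag and Wang \cite{sontag}. The constants $L$ and $\Gamma$ may be arbitrarily large. The next assumption is used only for comparison with the exact filter.

\begin{assumption}[Curvature]\label{as:smooth}
All the maps $a_n^v$ and $h_n^v$ are $C^2$, with second derivatives bounded in norm by $\kappa\ge0$.
\end{assumption}

Both assumptions are preserved when the time origin is moved forward. For \eqref{eq:det}, take sequences that agree up to the new origin.

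The filters may be initialised wrongly. A probability measure $\mu$ has \emph{mismatch at most $M$} if
$$|a_1^v(x^{N(v)})-a_1^v(X_0^{N(v)})|\le\sigma M\quad\text{for all $v$ and $\mu$-almost all $x$.}$$
Thus $\delta_{X_0}$ has mismatch zero. If $|a_1^v|\le A$ for all $v$, every measure has mismatch at most $2A/\sigma$.

\section{Adaptively Blocked Particle Filtering with Sparse Borders}

Let $p_n^v(x,\cdot)$ be the Gaussian density with mean $a_n^v(x^{N(v)})$ and covariance $\sigma^2I$, and put
$$g_n^v(z)=\exp\big(-|Y_n^v-h_n^v(z)|^2/2\sigma^2\big).$$
Prediction and correction act on probability measures by
$$
 (\mathsf P_n\rho)(dz)=\int\prod_{v}p_n^v(x,z^v)\,\rho(dx)\,dz,\qquad
 (\mathsf C_n\rho)(dz)\propto\prod_vg_n^v(z^v)\,\rho(dz).
$$
Write $\mathsf B^K\rho$ for the marginal of $\rho$ on $K\subseteq V$. For a partition $\cK$ of $V$, put $\mathsf B(\cK)\rho=\bigotimes_{K\in\cK}\mathsf B^K\rho$. Let $\mathsf S^N\rho$ be the empirical measure of $N$ independent draws from $\rho$.

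A \emph{schedule} is a deterministic sequence of partitions $(\cK_n)_{n\ge1}$. Its largest block size is denoted by $|\cK|_\infty$. The exact filter, the ideal blocked filter and the blocked particle filter are
$$
 \pi_n=\mathsf C_n\mathsf P_n\pi_{n-1},\qquad
 \tilde\pi_n=\mathsf C_n\mathsf B(\cK_n)\mathsf P_n\tilde\pi_{n-1},\qquad
 \hat\pi_n=\mathsf C_n\mathsf B(\cK_n)\mathsf S^N\mathsf P_n\hat\pi_{n-1}.
$$
If $\pi_0=\delta_{X_0}$, then $\pi_n$ is the law of $X_n$ given $Y_1,\dots,Y_n$. The third recursion is written out in Algorithm \ref{alg}. A constant schedule gives the filter of \cite{rvh}. For linear models with a point mass as initial law, $\tilde\pi_n$ needs no particles. It is the Kalman recursion with the predicted covariances between different blocks set to zero.

\begin{algorithm}
\caption{The filter of Bertoli and Bishop \cite{bb}}\label{alg}
\begin{algorithmic}
\FOR{$n=1,2,\dots$}
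\STATE draw $x(1),\dots,x(N)$ independently from $\mathsf P_n\hat\pi_{n-1}$
\STATE for each $K\in\cK_n$, form weights $w^K(i)\propto\prod_{v\in K}g_n^v(x^v(i))$ that sum to one
\STATE set $\hat\pi_n=\bigotimes_{K\in\cK_n}\sum_{i=1}^Nw^K(i)\,\delta_{x^K(i)}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The border of a block is $\partial K=\{v\in K:N(v)\not\subseteq K\}$. Let $K_n(v)$ be the block of $\cK_n$ containing $v$, and put $b_n(v)=d(v,\partial K_n(v))$, with $d(v,\emptyset)=\infty$. A path that leaves a block passes through its border. Hence
\begin{equation}\label{eq:exit}
 w\notin K_n(v)\quad\Longrightarrow\quad d(v,w)\ge b_n(v)+1 .
\end{equation}
In particular $b_n(v)$ is the distance from $v$ to the union of all borders of $\cK_n$, so $b_n$ is $1$-Lipschitz.

\begin{definition}
Let $q,\ell$ be positive integers. A schedule is \emph{$(q,\ell)$-sparse} if, for every site $v$, at most $q$ of any $\ell$ consecutive times $n$ satisfy $b_n(v)\le\ell$.
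\end{definition}

On a $D$-dimensional lattice, a grid of cubes shifted diagonally at each step is $(D,\ell)$-sparse for suitable side and shift lengths. Section 5 gives the details.

\section{The Main Results}

Throughout, $c,C,\beta,\ell_0$ are positive finite constants that depend only on $\Delta,D,k,L,\Gamma$ and $q$. They do not depend on $|V|$, $n$, $\sigma$, $\kappa$, $M$, $\ell$ or the block sizes. We write $\|\rho-\rho'\|=\sup_{|f|\le1}|\rho(f)-\rho'(f)|$, and $\|\cdot\|_v$ when $f$ is restricted to functions of $x^v$. The expectation $\E$ includes the signal and observation noise.

\begin{theorem}[Bounding the Tracking Error]\label{thm:track}
Suppose Assumption \ref{as:det} holds and the schedule is $(q,\ell)$-sparse with $\ell\ge\ell_0$. If $\tilde\pi_0$ has mismatch at most $M$, then for all $\sigma>0$, $n\ge1$ and $v\in V$,
$$
 \E\int|x^v-X_n^v|^2\,\tilde\pi_n(dx)\le C\sigma^2\big(1+M^2e^{-\beta n}\big).
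$$
\end{theorem}

The bound controls both the error of the filter mean and the spread of the filter. It involves no averaging over sites or times. For the comparison with the exact filter, put
$$
 \Theta_n(v)=\sum_{s=1}^ne^{-\beta(n-s+b_s(v))}.
$$

\begin{theorem}[Bounding the Bias]\label{thm:bias}
Suppose Assumptions \ref{as:det} and \ref{as:smooth} hold and the schedule is $(q,\ell)$-sparse with $\ell\ge\ell_0$. If $\pi_0$ and $\tilde\pi_0$ have mismatch at most $M$, then for all $\sigma>0$, $n\ge1$ and $v\in V$,
$$
 \E\|\pi_n-\tilde\pi_n\|_v\le C\Big(\Theta_n(v)+e^{-c/(\kappa\sigma)^2}+\sqrt M\,e^{-\beta n}\Big).
$$
The middle term is zero if $\kappa=0$. If the schedule has period $m$ and $M=0$, then for $n\ge m$,
$$
 \frac1m\sum_{j=0}^{m-1}\E\|\pi_{n-j}-\tilde\pi_{n-j}\|_v\le C\Big(\vartheta_m(v)+e^{-c/(\kappa\sigma)^2}\Big).
$$
\end{theorem}

Total variation is invariant under rescaling. For small $\sigma$, the theorem therefore compares the two laws on their own scale $\sigma$.

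\begin{theorem}[Bounding the Total Error]\label{thm:particle}
Suppose Assumption \ref{as:det} holds, the schedule is $(q,\ell)$-sparse with $\ell\ge\ell_0$, and $|a_n^v|\le A$ for all $n$ and $v$. Let $\pi_0=\hat\pi_0=\delta_{X_0}$. There are $\gamma>0$ and $C'<\infty$, depending only on $\Delta,D,k,L,\Gamma,q,\sigma,A$ and $|\cK|_\infty$, such that for all $n$, $v$ and $N$,
$$
 \E\int\big(|x^v-X_n^v|^2\wedge1\big)\,\hat\pi_n(dx)\le C\sigma^2+C'N^{-\gamma}.
$$
If Assumption \ref{as:smooth} also holds, then for every function $f$ of $x^v$ with $|f|\le1$,
$$
 \E|\pi_n(f)-\hat\pi_n(f)|\le C\Big(\Theta_n(v)+e^{-c/(\kappa\sigma)^2}\Big)+C'N^{-\gamma}.
$$
\end{theorem}

Call a schedule \emph{nontrivial} if it contains a partition other than $\{V\}$.

\begin{theorem}[Switching Is Necessary]\label{thm:lower}
Let $X_0=0$ and $\pi_0=\tilde\pi_0=\delta_0$. On every graph $G$ as in Section 2, there are time-invariant models satisfying Assumptions \ref{as:det} and \ref{as:smooth} with the following properties for all $\sigma>0$.
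\begin{enumerate}
\item[(a)] For each $m\ge1$ there is an exponentially stable linear model, with $k,L,\Gamma$ depending only on $\Delta$ and $m$, such that for every nontrivial schedule of period at most $m$ and every $v\in V$,
$$
 \liminf_{n\to\infty}\,4^{-n}\,\E\int|x^v-X_n^v|^2\,\tilde\pi_n(dx)>0
 \qquad\text{and}\qquad\|\pi_n-\tilde\pi_n\|_v\to2 .
$$
\item[(b)] There is a model with bounded drift, with $k,L,\Gamma,\kappa,A$ depending only on $\Delta$, such that for every constant schedule and every border site $v$,
$$
 \liminf_{n\to\infty}\E\int\big(|x^v-X_n^v|^2\wedge1\big)\,\tilde\pi_n(dx)\ge2^{-18}.
$$
\end{enumerate}
\end{theorem}

Part (a) with $m=1$ covers all fixed nontrivial partitions. It shows that a stationary border can ruin the estimate arbitrarily deep inside a block. For general $m$, it shows that $\ell_0$ must depend on the model. In part (b) the error does not vanish with the noise, although a sparse schedule achieves $C\sigma^2$ on the same model.

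\subsection{Proof Strategy}

The usual method adds up one-step errors using a contraction property. Here a single blocking step may amplify an error by a large factor, so we work with whole trajectories. We write the blocked filter as a marginal of a Gibbs measure on an unrolled network. This network is the computation tree of \cite{rvh}, resolved into single sites. The main new point is that sparse borders give it two properties together: it inherits detectability with a constant independent of $\ell$, and its exponential growth rate tends to zero as $\ell\to\infty$.

\subsubsection{Steps to Prove the Tracking Bound}

We first bound the growth of the network. We then show that an error can be amplified at no more than $q$ borders before it has to travel a distance $\ell$, over which it decays. This gives detectability of the network. Finally, we turn detectability into a local moment bound. This last step is a superstability estimate in the spirit of Ruelle \cite{ruelle}, closed by the hole-filling device of Widman \cite{widman}. Its decay rate does not depend on $\ell$, so it exceeds the growth rate of the network when $\ell$ is large.

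\subsubsection{Steps to Prove the Bias and Total Error Bounds}

We drive Langevin diffusions for the exact and the unrolled Gibbs measures by the same Brownian motion. Detectability makes their difference contract in a weighted norm, by a Combes--Thomas conjugation \cite{combes}. The only sources of discrepancy are the borders, the initial condition and rare large fluctuations. Langevin dynamics are also used to compare marginals of graphical models in \cite{cui}. The sampling error is then controlled over a time window of length proportional to $\log N$.

\section{Discussion on Detectability and Sparse Schedules}

\paragraph{Linear models.}
Let $a_t(x)=\mathsf A_tx$ and $h_t(x)=\mathsf H_tx$, and let $\sigma^2P_t$ be the Kalman covariance with $P_0=0$. Then \eqref{eq:det} is equivalent to a uniform bound $P_t\preceq\bar pI$, with $\Gamma$ and $\bar p$ controlling each other independently of $|V|$.

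Indeed, \eqref{eq:det} says that the posterior precision of the whole path is at least $(\Gamma\sigma^2)^{-1}I$, so $P_t\preceq\Gamma I$. Conversely, suppose $P_t\preceq\bar pI$, and write $|e|_t^2=e^\top P_t^{-1}e$. We have $P_t^{-1}=(\mathsf A_tP_{t-1}\mathsf A_t^\top+I)^{-1}+\mathsf H_t^\top\mathsf H_t$ and $\|\mathsf A_t\|^2\le\Delta L^2$. For any sequence with $e_0=0$, and with $|e_0|_0=0$, it follows that
$$
 |e_t|_t\le\lambda|e_{t-1}|_{t-1}+|e_t-\mathsf A_te_{t-1}|+|\mathsf H_te_t|,\qquad\lambda^2=\frac{\bar p\Delta L^2}{1+\bar p\Delta L^2}<1 .
$$
Taking $\ell^2$ norms in $t$ and using $|e_t|^2\le\bar p|e_t|_t^2$ gives \eqref{eq:det}. So switching stabilises the blocked Kalman filter whenever the full Kalman covariance is bounded.

\paragraph{Nonlinear models.}
Suppose $h_t(x)=\mathsf Hx$, and that $(I-\mathsf G\mathsf H)a_t$ is $\lambda$-Lipschitz for some matrix $\mathsf G$ and some $\lambda<1$. This is the global squeezing property of \cite[Theorem 4.2]{sas}. Splitting $e_t=x_t-x_t'$ as $(I-\mathsf G\mathsf H)e_t+\mathsf G\mathsf He_t$ gives
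$$
 |e_t|\le\lambda|e_{t-1}|+\|I-\mathsf G\mathsf H\|\,|e_t-a_t(x_{t-1})+a_t(x'_{t-1})|+\|\mathsf G\|\,|\mathsf He_t| ,
$$
and \eqref{eq:det} follows. The algorithm does not need to know $\mathsf G$.

\paragraph{Shifted cubes.}
Let $V\subset\Z^D$, with edges only between points at sup-distance at most $r_0$. Fix $m\ge\ell$ and put $s_0=2r_0(\ell+1)+1$. Let $\cK_n$ be the partition induced by the cubes of side $ms_0$ with lower corners in $ns_0(1,\dots,1)+ms_0\Z^D$. This schedule has period $m$.

If $b_n(v)$ is finite, some coordinate of $v$ lies within $r_0(b_n(v)+1)$ of $ns_0+ms_0\Z$. Each coordinate is within $r_0(\ell+1)$ of at most one multiple of $s_0$, and that multiple determines $n$ modulo $m$. Hence the schedule is $(D,\ell)$-sparse. The same observation gives
$$
 \vartheta_m(v)\le\frac{e^\beta}m\sum_{i=1}^D\sum_{j\in\Z}e^{-\beta|v_i-js_0|/r_0}\le\frac Cm\qquad\text{for every }v .
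$$
Thus the cycle-averaged bias bound is uniform in space, which was the aim of \cite{bb}.

The construction applies to all graphs satisfying \eqref{eq:growth}. Krauthgamer and Lee \cite{kl} show that if all balls of radius $r\ge2$ have at most $r^{D_1}$ points, then the graph is a subgraph of $\Z^{D_2}$ with sup-norm adjacency, where $D_2$ depends only on $D_1$.

\paragraph{Removing the time average.}
Take $m=\ell$ above, and run $D+1$ filters whose schedules are offset in time by multiples of $\lfloor\ell/(D+1)\rfloor$. For each $n$ and $v$, one of them has had $b_s(v)>\ell$ throughout the last $\lfloor\ell/(D+1)\rfloor$ steps. For that filter $\Theta_n(v)\le Ce^{-\beta\ell/(D+1)}$, so this bound is available at every site and time. By Theorem \ref{thm:lower}(a), selecting among several fixed partitions in this way can fail completely.

\paragraph{Limitations.}
For nonlinear models, Theorem \ref{thm:bias} is informative only when $\kappa\sigma$ is small, and we do not show that its remainder can be removed. Theorem \ref{thm:particle} needs a bounded drift, and we do not optimise $\gamma$. Our models do not include the general bounded-density models of \cite{rvh,bb}.

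\section{Proof of the Tracking Bound}

The constants $c,C,\beta$ may change from line to line. We enlarge $\ell_0$ finitely many times, which does not affect constants already chosen.

Fix a horizon $n$. A \emph{node} is a triple $i=(\omega,t,v)$. It has a level $t=t_i\in\{0,\dots,n\}$, a site $v=v_i\in V$, and a label
$$\omega=(K_n,\dots,K_{t+1})\in\cK_n\times\dots\times\cK_{t+1},$$
which is empty when $t=n$. For $t\ge1$, its parents are
$$
 \pa(i)=\big\{\big((\omega,K_t(v)),\,t-1,\,w\big):w\in N(v)\big\}.
$$
Thus every block has its own copy of the past. Let $\cT$ be the set of nodes of level at least one. Join each node of $\cT$ to its parents in $\cT$, and join $(\omega,t,v)$ to $(\omega,t,w)$ whenever $v$ and $w$ are adjacent. Let $\dd$ be the resulting distance. Degrees are at most $3\Delta$, and an edge changes both the level and the site by at most one. Put $\bar i=\{i\}\cup(\pa(i)\cap\cT)$.

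Attach a variable $x_i\in\R^k$ to each node, and consider the probability measure proportional to
\begin{equation}\label{eq:tree}
 \prod_{\omega\text{ of level }0}\tilde\pi_0(dx_{(\omega,0,\cdot)})\ \prod_{i=(\omega,t,v)\in\cT}p_t^v(x_{\pa(i)},x_i)\,g_t^v(x_i)\,dx_i .
\end{equation}
Its marginal at level $n$ is $\tilde\pi_n$. This follows by induction, because deleting level $n$ leaves one network of horizon $n-1$ for each $K\in\cK_n$, while
$$
 \tilde\pi_n(dz)\propto\prod_{K\in\cK_n}\int\prod_{v\in K}p_n^v(x,z^v)g_n^v(z^v)\,\tilde\pi_{n-1}(dx)\,dz^K .
$$

Given the noise $(\xi,\eta)$, draw the level-zero variables from their marginal in \eqref{eq:tree} and condition on them. From now on $\E$ also averages over this draw. The rescaled errors $u_i=(x_i-X_t^v)/\sigma$, $i=(\omega,t,v)\in\cT$, then have the law
$$
 \nu(du)\propto e^{-H(u)}du,\qquad H(u)=\frac12\sum_{i\in\cT}|R_i(u)+\zeta_i|^2 .
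$$
Here, with the convention that $u=0$ at level zero,
\begin{align*}
 R_i(u)&=\Big(u_i-\tfrac1\sigma\big[a_t^v(X_{t-1}^{N(v)}+\sigma u_{\pa(i)})-a_t^v(X_{t-1}^{N(v)})\big],\ \ \tfrac1\sigma\big[h_t^v(X_t^v+\sigma u_i)-h_t^v(X_t^v)\big]\Big),\\
 \zeta_i&=\Big(\xi_t^v+\mathbf 1_{t=1}\tfrac1\sigma\big[a_1^v(X_0^{N(v)})-a_1^v(x_{\pa(i)})\big],\ \ -\eta_t^v\Big).
\end{align*}
The map $R_i$ depends only on $u_{\bar i}$, vanishes at zero, and is $(1+2L)$-Lipschitz. The extra term in $\zeta_i$ at level one has norm at most $M$.

A superscript $\circ$ refers to the trivial schedule $\cK_t=\{V\}$, which is sparse for all $q,\ell$ and gives the exact filter. Then $\cT^\circ=\{1,\dots,n\}\times V$, and \eqref{eq:det} gives, for every horizon and every $u$,
\begin{equation}\label{eq:coer0}
 \sum_{j\in\cT^\circ}|u_j|^2\le\Gamma\sum_{j\in\cT^\circ}|R_j^\circ(u)|^2 .
\end{equation}

\begin{lemma}[Slow Growth]\label{lem:growth}
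For each $\alpha>0$ there are $\ell_\alpha$ and $C_\alpha$, depending only on $\alpha,\Delta,D,q$, such that every $(q,\ell)$-sparse schedule with $\ell\ge\ell_\alpha$ satisfies $\max_i\sum_{j\in\cT}e^{-\alpha\dd(i,j)}\le C_\alpha$.
\end{lemma}

\begin{proof}
Consider a path of length at most $r$ from $i=(\omega,t,v)$, where $1\le r\le\ell$. Each step keeps the label, deletes its last entry, or appends a block $K_s(w)$ with $d(v,w)\le r$. Let $t^*$ be the highest level visited and $t'$ the final level. The endpoint is determined by $t^*$, $t'$, its site, and the entries of its label at the times $t^*,\dots,t'+1$. These are at most $\ell$ consecutive times.

If $b_s(v)>\ell$, the entry at time $s$ must be $K_s(v)$, by \eqref{eq:exit}. There are at most $q$ other times, each with at most $\Delta r^D$ possible entries. So a ball of radius $r$ has at most $\Pi(r)=6r^2(\Delta r^D)^{q+1}$ nodes.

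The maximal ball size is submultiplicative in the radius. A ball of any radius $r\ge1$ therefore has at most $\Pi(\ell)^{r/\ell}\Pi(r)$ nodes. For all large $\ell$ we have $\Pi(\ell)^{1/\ell}\le e^{\alpha/2}$, and summing over $r$ proves the lemma.
\end{proof}

The next lemma makes \eqref{eq:coer0} local and causal. We use sharp cutoffs, because the nonlinear map $R^\circ$ does not commute with multiplication by a constant.

\begin{lemma}[Local Detectability]\label{lem:local}
For every $(t,v)\in\cT^\circ$ and every $u$,
$$
 |u_{(t,v)}|^2\le2\Gamma\sum_{s=1}^t\sum_{w\in V}e^{-\beta(t-s+d(v,w))}|R^\circ_{(s,w)}(u)|^2 .
$$
\end{lemma}

\begin{proof}
Use the horizon $t$, and put $\phi_{(s,w)}=e^{-\beta(t-s+d(v,w))}$. For a set of nodes $\Lambda$, the vector $R_j^\circ(u\mathbf 1_\Lambda)$ equals $R_j^\circ(u)$ if $\bar j\subseteq\Lambda$, and is zero if $\bar j\cap\Lambda=\emptyset$. In all cases its squared norm is at most $C|u_{\bar j}|^2$. Apply \eqref{eq:coer0} to $u\mathbf 1_{\{\phi>\lambda\}}$ and integrate over $\lambda>0$. This gives
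$$
 \sum_j\phi_j|u_j|^2\le\Gamma\sum_j\phi_j|R_j^\circ(u)|^2+C\sum_j\big(\max_{\bar j}\phi-\min_{\bar j}\phi\big)|u_{\bar j}|^2 .
$$
The weights on $\bar j$ differ by a factor of at most $e^{2\beta}$, and each node lies in at most $\Delta+1$ sets $\bar j$. So the last term is at most $C(e^{2\beta}-1)\sum_j\phi_j|u_j|^2$. Choose $\beta$ so that this is at most half the left side, and use $\phi_{(t,v)}=1$.
\end{proof}

To apply this on $\cT$, define the \emph{chart} of a node $i=(\omega,t,v)$ by
$$
 \iota(s,w)=\big((\omega,K_t(v),\dots,K_{s+1}(v)),\,s,\,w\big),\qquad1\le s\le t,\ w\in V .
$$
This map is injective, and $\iota(t,v)=i$. Moving down at site $v$ and then sideways shows that $\dd(i,\iota(s,w))\le t-s+d(v,w)$. The definition of the parents gives
\begin{equation}\label{eq:chart}
 R_{\iota(s,w)}(u)=R^\circ_{(s,w)}(u\circ\iota)\qquad\text{if }w\in K_s(v)\text{ or }s=1 .
\end{equation}

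\begin{proposition}[The Network Inherits Detectability]\label{prop:coer}
If the schedule is $(q,\ell)$-sparse with $\ell\ge\ell_0$, then for every $u$,
$$\sum_{i\in\cT}|u_i|^2\le C\sum_{i\in\cT}|R_i(u)|^2 .$$
\end{proposition}

\begin{proof}
Fix $i=(\omega,t,v)$ with chart $\iota$, and apply Lemma \ref{lem:local} to $u\circ\iota$. Suppose $s\ge2$ and $w\notin K_s(v)$. Then the two sides of \eqref{eq:chart} differ by at most $L\sum_j|u_j|$, where $j$ runs over $\pa(\iota(s,w))$ and over $\iota(\{s-1\}\times N(w))$.

Each such $j$ has level $s-1$ and site in $N(w)$, so a given $j$ arises from at most $\Delta$ pairs $(s,w)$. Moreover, using \eqref{eq:exit},
$$
 b_s(v)\le d(v,w)-1\le\dd(i,j)\le t-s+d(v,w)+2 .
$$
Put $y_i=|u_i|^2$ and $z_i=|R_i(u)|^2$. We have shown that
\begin{equation}\label{eq:vector}
 y\le Sz+Ty
\end{equation}
entrywise, for matrices with $0\le S_{ij},T_{ij}\le Ce^{-\beta\dd(i,j)}$ and
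$$
 T_{ij}\ne0\quad\Longrightarrow\quad t_j<t_i\ \text{ and }\ b_{t_j+1}(v_i)\le\dd(i,j).
$$
By Lemma \ref{lem:growth}, the column sums of $S$ and $T$ are at most $C$.

Take a chain $i_0,\dots,i_{q+1}$ with every $T_{i_{p-1}i_p}\ne0$, and let $r=\sum_{p=1}^{q+1}\dd(i_{p-1},i_p)$. The $q+1$ times $s_p=t_{i_p}+1$, $1\le p\le q+1$, are distinct and lie in $\{t_{i_0}-r+1,\dots,t_{i_0}\}$. Since $b_s$ is $1$-Lipschitz,
$$
 b_{s_p}(v_{i_0})\le d(v_{i_0},v_{i_{p-1}})+\dd(i_{p-1},i_p)\le r .
$$
Sparsity therefore forces $r>\ell$. It follows that the column sums of $T^{q+1}$ are at most $e^{-\beta\ell/2}(CC_{\beta/2})^{q+1}$, which is at most $1/2$ for $\ell\ge\ell_0$. Iterating \eqref{eq:vector} gives
$$y\le(I+T+\dots+T^q)Sz+T^{q+1}y .$$
Sum the entries and absorb the last term.
\end{proof}

We now pass from this deterministic inequality to the measure $\nu$. No convexity of $H$ is needed.

\begin{lemma}[Local Moment Bound]\label{lem:moment}
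Under the hypothesis of Proposition \ref{prop:coer}, for every $i\in\cT$,
$$
 \nu\big(e^{c|u_i|^2}\big)\le\exp\Big(C\sum_{j\in\cT}e^{-\beta\dd(i,j)}\big(1+|\zeta_j|^2\big)\Big).
$$
\end{lemma}

\begin{proof}
For $p\ge0$, put $\Lambda_p=\{j:\dd(i,j)\le2p\}$ and
$$
 S_p=\sum_{j\in\Lambda_p}|u_j|^2,\qquad Q_p=S_{p+1}-S_p,\qquad Z_p=\sum_{j\in\Lambda_{p+1}}\big(1+|\zeta_j|^2\big).
$$
Let $F_p=\{j:\bar j\cap\Lambda_p\ne\emptyset\}$ and $H_p=\frac12\sum_{j\in F_p}|R_j+\zeta_j|^2$. Then $\Lambda_p\subseteq F_p$, and $\bar j\subseteq\Lambda_{p+1}$ for $j\in F_p$. Given the variables outside $\Lambda_p$, the density of $u_{\Lambda_p}$ is proportional to $e^{-H_p}$, and $Q_p$ is fixed. We claim that
$$
 \int e^{-H_p/2}\,du_{\Lambda_p}\le(4\pi)^{k|\Lambda_p|/2},\qquad
 \int e^{-H_p}\,du_{\Lambda_p}\ge e^{-C(Z_p+Q_p)} .
$$
For the first bound, keep only the first component of $R_j+\zeta_j$ for $j\in\Lambda_p$. It equals $u_j$ minus a function of the level below, so we can integrate from the highest level downwards. For the second, restrict the integral to the unit cube and use $|R_j(u)|\le C|u_{\bar j}|$. Dividing the two bounds and averaging over the outside variables gives
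$$\nu\big(e^{H_p/2-C(Z_p+Q_p)}\big)\le1 .$$

Proposition \ref{prop:coer}, applied to $u\mathbf 1_{\Lambda_p}$, gives
$$
 S_p\le C\sum_{j\in F_p}|R_j(u\mathbf 1_{\Lambda_p})|^2\le C(H_p+Z_p+Q_p).
$$
Hence there are constants $c_1,C_1$ such that $\nu(e^{W_p})\le1$ for all $p$, where
$$
 W_p=c_1S_p-C_1Q_p-C_1Z_p=(c_1+C_1)(S_p-\theta S_{p+1})-C_1Z_p,\qquad\theta=\frac{C_1}{c_1+C_1}<1 .
$$
Average the $W_p$ with weights $(1-\theta)\theta^p$. Since $\cT$ is finite, the sum telescopes to
$$
 W=c_1|u_i|^2-C_1\sum_{p\ge0}(1-\theta)\theta^pZ_p .
$$
By convexity of the exponential, $\nu(e^W)\le1$. Finally, the coefficient of $1+|\zeta_j|^2$ in the last sum is at most $\theta^{\dd(i,j)/2-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:track}}

We have $|\zeta_j|^2\le2\chi_j+2M^2\mathbf 1_{t_j=1}$, where $\chi_j=|\xi_{t_j}^{v_j}|^2+|\eta_{t_j}^{v_j}|^2$. Enlarge $\ell_0$ so that Lemma \ref{lem:growth} applies with $\alpha=\beta/2$, for the $\beta$ of Lemma \ref{lem:moment}. Then
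$$
 \sum_je^{-\beta\dd(i,j)}\le C,\qquad\sum_{j:t_j=1}e^{-\beta\dd(i,j)}\le Ce^{-\beta t_i/2}.
$$
By Jensen's inequality, Lemma \ref{lem:moment} remains true when $c$ and $C$ are both multiplied by any $\lambda\in(0,1]$. Choose $\lambda$ so that the coefficients of the $\chi_j$ sum to at most $1/4$. The $\chi_j$ are dependent, since the same noise appears in many copies. However, $\E e^{\chi_j/4}=2^k$ for each $j$, and convexity of the exponential needs nothing more. After renaming constants,
\begin{equation}\label{eq:annealed}
 \E\,\nu\big(e^{c|u_i|^2}\big)\le C\exp\big(CM^2e^{-\beta t_i}\big)\qquad(i\in\cT).
\end{equation}
Jensen's inequality now gives $\E\,\nu(|u_i|^2)\le C(1+M^2e^{-\beta t_i})$. Take $i=(\emptyset,n,v)$ and multiply by $\sigma^2$. \qed

\section{Proof of the Bias Bound}

Fix $n$ and $v$. Let $\rho$ and $\tilde\rho$ be the laws of $(x^v-X_n^v)/\sigma$ under $\pi_n$ and $\tilde\pi_n$. We first compare them in the quadratic Wasserstein distance $\mathsf W_2$.

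We use one standard fact \cite[Theorem 2.1]{roberts}. Suppose $H$ is $C^2$, $e^{-H}$ is integrable, and $|\nabla H(u)|$ grows at most linearly. Then the diffusion $dU=-\nabla H(U)\,d\tau+\sqrt2\,dB$ does not explode, and it preserves the probability measure proportional to $e^{-H}$.

\begin{lemma}\label{lem:wass}
Under the hypotheses of Theorem \ref{thm:bias}, there is a constant $\alpha\in(0,\beta]$, with $\beta$ as in \eqref{eq:annealed}, such that
$$
 \E\,\mathsf W_2(\rho,\tilde\rho)^2\le C\mathcal B,\qquad
 \mathcal B=\sum_{s=1}^ne^{-\alpha(n-s+b_s(v))/2}+e^{-c/(\kappa\sigma)^2}+M^2e^{-\alpha n/2}.
$$
\end{lemma}

\begin{proof}
\emph{The coupling.} Construct $\nu^\circ$ from $\pi_0$ and $\nu$ from $\tilde\pi_0$, and condition on the noise and on both sets of level-zero variables. Let $\iota:\cT^\circ\to\cT$ be the chart of $(\emptyset,n,v)$. Run the diffusion $\tilde U$ for $H$ with a Brownian motion $B$, started from $\nu$. Run the diffusion $U$ for $H^\circ$ with the Brownian motion $B\circ\iota$, started independently from $\nu^\circ$. Each process is stationary. Put $\bar U=\tilde U\circ\iota$ and $e=U-\bar U$. Then
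$$
 \dot e=-\big[\nabla H^\circ(U)-\nabla H^\circ(\bar U)\big]+f,\qquad f_j=\nabla_{\iota(j)}H(\tilde U)-\nabla_jH^\circ(\bar U).
$$
For $j=(s,w)\in\cT^\circ$, define the local size
$$
 \Xi_j=\sum_{j':\,\dd^\circ(j,j')\le2}\big(|U_{j'}|+|\bar U_{j'}|+|\zeta^\circ_{j'}|\big)+\sum_{i:\,\dd(\iota(j),i)\le2}\big(|\tilde U_i|+|\zeta_i|\big).
$$
This sum has boundedly many terms, all of level at least $s-2$. By \eqref{eq:annealed}, $\E e^{c\Xi_j^2}\le C\exp(CM^2e^{-\beta s})$ at every time $\tau$. Treating the cases $M^2e^{-\beta s}\le1$ and $M^2e^{-\beta s}>1$ separately, we obtain for every $y\in[0,\infty]$
\begin{equation}\label{eq:tail}
 \E\big[\Xi_j^2\mathbf 1_{\Xi_j>y}\big]\le C\big(e^{-cy^2}+M^2e^{-\beta s}\big).
\end{equation}

\emph{The border term.} We always have $|f_j|\le C\Xi_j$. Call $j=(s,w)$ \emph{regular} if $w\in K_s(v)$ and, when $s<n$, also $N(w)\subseteq K_{s+1}(v)$. For regular $j$, the terms of $H$ that involve $u_{\iota(j)}$ are indexed exactly by the images under $\iota$ of the terms of $H^\circ$ that involve $u_j$. Their residuals agree by \eqref{eq:chart}. Their vectors $\zeta$ agree too, except at level one, where they differ by at most $2M$. So $|f_j|\le2M\mathbf 1_{s=1}$ for regular $j$.

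\emph{The nonlinear term.} Let $\mathsf J$ be the Jacobian of $R^\circ=(R^\circ_j)_j$ at zero, and write
$$\nabla H^\circ(U)-\nabla H^\circ(\bar U)=\mathsf J^\top\mathsf Je+f' .$$
The Jacobian $\mathsf J_i(\cdot)$ of $R_i^\circ$ is bounded by $C$ and is $C\kappa\sigma$-Lipschitz. Term $i$ of $H^\circ$ contributes
$$
 \mathsf J_i(U)^\top\big[R_i^\circ(U)-R_i^\circ(\bar U)\big]+\big[\mathsf J_i(U)-\mathsf J_i(\bar U)\big]^\top\big(R_i^\circ(\bar U)+\zeta_i^\circ\big)
$$
to the left side. Subtracting $\mathsf J_i(0)^\top\mathsf J_i(0)e$ shows that
\begin{equation}\label{eq:rem}
 |f_j'|\le C\kappa\sigma\,\Xi_j\sum_{j':\,\dd^\circ(j,j')\le2}|e_{j'}| .
\end{equation}
We also have the crude bounds $|f_j'|\le C\Xi_j$ and $|e_j|\le\Xi_j$.

\emph{Contraction.} Put $\phi_{(s,w)}=e^{-\alpha(n-s+d(v,w))}$, viewed also as a diagonal matrix, and let $\cE=\sum_j\phi_j|e_j|^2$. Linearising \eqref{eq:coer0} at zero gives $\mathsf J^\top\mathsf J\succeq\Gamma^{-1}I$. This matrix has bounded entries and range two. Conjugating it by $\phi^{1/2}$ therefore changes it by at most $C(e^{2\alpha}-1)$ in operator norm. Fix $\alpha\le\beta$ so small that
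$$\langle\phi e,\mathsf J^\top\mathsf Je\rangle\ge\frac3{4\Gamma}\cE .$$
Let $y=c_0/(\kappa\sigma)$, with $y=\infty$ if $\kappa=0$. For a small enough constant $c_0$, \eqref{eq:rem} gives $\sum_{j:\Xi_j\le y}\phi_j|e_j||f_j'|\le\cE/(4\Gamma)$. Also, $\sum_j\phi_j|e_j||f_j|\le\cE/(4\Gamma)+\Gamma\sum_j\phi_j|f_j|^2$. Using the crude bounds where $\Xi_j>y$, we find
$$
 \frac12\dot\cE\le-\frac{\cE}{4\Gamma}+C\sum_{j=(s,w)}\phi_j\Big(\Xi_j^2\mathbf 1_{\Xi_j>y}+\Xi_j^2\mathbf 1_{j\text{ not regular}}+M^2\mathbf 1_{s=1}\Big).
$$
By \eqref{eq:tail}, the expectation of the last sum is at most a constant times
$$
 e^{-cy^2}\sum_j\phi_j+\sum_{j\text{ not regular}}\phi_j+M^2\sum_{j=(s,w)}\phi_je^{-\beta s}.
$$
If $(s,w)$ is not regular, \eqref{eq:exit} shows that $d(v,w)\ge b_s(v)$, or that $s<n$ and $d(v,w)\ge b_{s+1}(v)$. By \eqref{eq:growth}, $\sum_{w:d(v,w)\ge b}e^{-\alpha d(v,w)}\le Ce^{-\alpha b/2}$ for all $b\ge0$. So the display is at most $C\mathcal B$.

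Since $\E\,\cE(0)<\infty$, Gronwall's inequality gives $\limsup_{\tau\to\infty}\E\,\cE(\tau)\le C\mathcal B$. Given the noise $(\xi,\eta)$ alone, the pair $(U_{(n,v)},\bar U_{(n,v)})$ is a coupling of $\rho$ and $\tilde\rho$ at every $\tau$. As $\phi_{(n,v)}=1$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bias}}

We show that $\E\|\rho-\tilde\rho\|\le C\mathcal B^{1/4}$. We may assume $\mathcal B\le1$, and then $M^2e^{-\beta n}\le1$.

Let $o=(\emptyset,n,v)$. Translating the coordinate $u_o$ by $z$ changes $\nu$ by at most $|z|\,\nu(|\nabla_oH|)$ in the norm $\|\cdot\|$. By \eqref{eq:tail} with $y=0$, we have $\E\,\nu(|\nabla_oH|)\le C$. Let $\mathsf N_\epsilon$ be the centred Gaussian law on $\R^k$ with covariance $\epsilon^2I$. Marginals and mixtures do not increase total variation, so $\E\|\tilde\rho-\tilde\rho*\mathsf N_\epsilon\|\le C\epsilon$. The same holds for $\rho$. Two translates of $\mathsf N_\epsilon$ differ by at most $1/\epsilon$ times the distance between their centres. Hence
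$$
 \E\|\pi_n-\tilde\pi_n\|_v=\E\|\rho-\tilde\rho\|\le C\epsilon+\frac{\E\,\mathsf W_2(\rho,\tilde\rho)}\epsilon\le C\Big(\epsilon+\frac{\sqrt{\mathcal B}}\epsilon\Big).
$$
Take $\epsilon=\mathcal B^{1/4}$. The fourth root is subadditive, so the first bound of the theorem holds with $\beta=\alpha/8$.

For a schedule of period $m$, at each fixed lag the $m$ times in the average meet each phase at most once. So $\frac1m\sum_{j=0}^{m-1}\Theta_{n-j}(v)\le\vartheta_m(v)/(1-e^{-\beta})$, as in the last step of \cite{bb}. This gives the second bound. \qed

\section{Proof of the Total Error Bound}

In this section $C'$ has the dependence allowed in Theorem \ref{thm:particle} and may change from line to line. Fix $T\ge1$ and put $s=\max(n-T,0)$. Let $\bar\pi_t$, $t\ge s$, be the ideal blocked filter started from $\bar\pi_s=\hat\pi_s$. Let $\cG$ be generated by all the noise $(\xi,\eta)$ and by the sampling up to time $s$. As in \cite{rvh}, we measure sampling errors in total variation after a further prediction step.

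\begin{lemma}[Sampling Error over a Window]\label{lem:window}
There is $\lambda\in(0,1]$, with the same dependence as $C'$, such that every $\cG$-measurable function $F$ of $x^v$ with $|F|\le1$ satisfies
$$\E|\hat\pi_n(F)-\bar\pi_n(F)|\le(C')^TN^{-\lambda/2}.$$
\end{lemma}

\begin{proof}
For $t>s$ and $K\in\cK_t$, put
$$
 \delta_t(K)=\E\big[\,\|\mathsf B^K\mathsf P_t\hat\pi_{t-1}-\mathsf B^K\mathsf P_t\bar\pi_{t-1}\|\ \big|\ \cG\big].
$$
Then $\delta_{s+1}(K)=0$. Also, $\delta_t(K)$ is a function of $\hat\pi_s$ and $Y_{s+1},\dots,Y_{t-1}$, so it is independent of $(\xi_t,\eta_t)$.

Let $J$ be a union of distinct blocks $K^1,\dots,K^p\in\cK_t$, with $p\le\Delta|\cK|_\infty$. Let $F$ be a $\cG$-measurable function of $x^J$ with $|F|\le1$. Write $\hat\mu$, $\mu$ and $\bar\mu$ for the products over these blocks of the marginals of $\mathsf S^N\mathsf P_t\hat\pi_{t-1}$, $\mathsf P_t\hat\pi_{t-1}$ and $\mathsf P_t\bar\pi_{t-1}$, respectively.

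Condition on $\cG$ and $\hat\pi_{t-1}$. The number $\hat\mu(F)$ is an average over $N^p$ tuples of particle indices. Tuples of distinct indices have mean $\mu(F)$, and the others form a fraction at most $p^2/(2N)$. Changing one particle changes $\hat\mu(F)$ by at most $2p/N$, so its variance is at most $2p^2/N$ by the Efron--Stein inequality. Total variation is subadditive over products, and hence
$$
 \E\big[|\hat\mu(F)-\bar\mu(F)|\ \big|\ \cG\big]\le\frac{3p^2}{\sqrt N}+\sum_{j=1}^p\delta_t(K^j).
$$
Let $g=\prod_{w\in J}g_t^w\le1$. The drift is bounded, so $\int|x^w-X_t^w|^2\,\bar\mu(dx)\le C'(1+|\xi_t^w|^2)$. Jensen's inequality then gives $\bar\mu(g)\ge1/\Lambda_t$, where
$$\Lambda_t=\exp\Big(C'\sum_{w\in J}\big(1+|\xi_t^w|^2+|\eta_t^w|^2\big)\Big).$$
Moreover,
$$
 |\hat\pi_t(F)-\bar\pi_t(F)|=\Big|\frac{\hat\mu(gF)}{\hat\mu(g)}-\frac{\bar\mu(gF)}{\bar\mu(g)}\Big|\le\frac{|\hat\mu(gF)-\bar\mu(gF)|+|\hat\mu(g)-\bar\mu(g)|}{\bar\mu(g)} .
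$$
Combining these bounds,
\begin{equation}\label{eq:onestep}
 \E\big[|\hat\pi_t(F)-\bar\pi_t(F)|\ \big|\ \cG\big]\le C'\Lambda_t\Big(N^{-1/2}+\sum_{j=1}^p\delta_t(K^j)\Big).
\end{equation}

Now take $K\in\cK_{t+1}$, and let $J$ be the union of the blocks of $\cK_t$ that meet $\bigcup_{w\in K}N(w)$. Since the drift is bounded, $\prod_{w\in K}p_{t+1}^w(x,z^w)\le\psi(z)$ for all $x$, for some positive function with $\int\psi\le C'$. Apply \eqref{eq:onestep} to this product divided by $\psi(z)$, and integrate against $\psi(z)\,dz$. This shows that $\delta_{t+1}(K)$ is also bounded by the right side of \eqref{eq:onestep}, with a larger $C'$.

Choose $\lambda\in(0,1]$ so small that $\E\Lambda_t^\lambda\le C'$. Subadditivity of $x\mapsto x^\lambda$ and independence give
$$
 \max_K\E\,\delta_{t+1}(K)^\lambda\le C'\Big(N^{-\lambda/2}+\max_K\E\,\delta_t(K)^\lambda\Big).
$$
Iterate this, and then apply \eqref{eq:onestep} at time $n$ with $J=K_n(v)$. The left side of \eqref{eq:onestep} lies in $[0,2]$, where $x\le2x^\lambda$. The lemma follows.
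\end{proof}

\subsection{Proof of Theorem \ref{thm:particle}}

Condition on everything up to time $s$ and move the time origin to $s$. If $s>0$, both $\hat\pi_s$ and $\pi_s$ have mismatch at most $2A/\sigma$. If $s=0$, they have mismatch zero. Theorem \ref{thm:track} and, under Assumption \ref{as:smooth}, Theorem \ref{thm:bias} give
\begin{align*}
 \E\int|x^v-X_n^v|^2\,\bar\pi_n(dx)&\le C\sigma^2+C'e^{-\beta T},\\
 \E\|\pi_n-\bar\pi_n\|_v&\le C\big(\Theta_n(v)+e^{-c/(\kappa\sigma)^2}\big)+C'e^{-\beta T}.
\end{align*}
Apply Lemma \ref{lem:window} to $F=|x^v-X_n^v|^2\wedge1$ and to $F=f$. Choose $T=1+\lfloor c'\log N\rfloor$, with $c'>0$ so small that $(C')^{T-1}\le N^{\lambda/4}$. Both claims follow with $\gamma=\min(\lambda/4,\beta c')$. \qed

\section{Proof That Switching Is Necessary}

In both constructions, unused coordinates have zero drift and are unobserved. To check \eqref{eq:det}, we write $e_t=x_t-x_t'$ and $r_t=e_t-a(x_{t-1})+a(x'_{t-1})$, and take $\ell^2$ norms over sites and times.

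\subsection{Proof of Theorem \ref{thm:lower}(a)}

The model contains an exact cancellation between two neighbouring sites, which blocking destroys. Fix a spanning tree of $G$, and put $h=0$ and $\lambda=4^m$. For each oriented tree edge $(v,w)$, place scalar coordinates $U^{vw},U_1^{vw}$ at $v$ and $U_2^{vw},Z^{vw}$ at $w$. Then $k=4\Delta$ suffices. The drift is
$$
 U^{vw}\leftarrow\tfrac12U^{vw}+\lambda(U_1^{vw}-U_2^{vw}),\qquad
 U_1^{vw},U_2^{vw}\leftarrow U^{vw},\qquad
 Z^{vw}\leftarrow U^{vw}+\frac1{2\Delta}\sum_{u\ne w}Z^{uv},
$$
where $u$ runs over the tree neighbours of $v$.

The difference between the $U_1$ and $U_2$ components of $e$ equals the corresponding difference for $r$. The $U$ components of $e$ therefore solve a recursion with factor $1/2$ driven by $r$. The $U_1$ and $U_2$ components are bounded in terms of these and $r$. The $Z$ components solve a recursion whose matrix has norm at most $1/2$. So the model is exponentially stable, and \eqref{eq:det} holds with $\Gamma$ depending only on $m$. The exact filter is centred Gaussian, with covariance at most $\Gamma\sigma^2I$.

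The blocked filter is also centred Gaussian. If $\mathsf A$ is the drift matrix, its covariance $\Sigma_n$ is the $\cK_n$-block-diagonal part of $\mathsf A\Sigma_{n-1}\mathsf A^\top+\sigma^2I$. Some partition in the schedule separates the ends of a tree edge $(v,w)$. This edge is then cut at least once in every $m$ consecutive times. Taking block-diagonal parts preserves the semidefinite order. So we obtain a lower bound for $\Sigma_n$ by keeping only the noise in the coordinate $U^{vw}$.

In this reduced recursion, let $y_t\ge\sigma^2$ be the variance of $U^{vw}$ at time $t\ge1$. If the edge is not cut at time $t$, then $U_1^{vw}=U_2^{vw}$, and so $y_{t+1}\ge y_t/4$. If it is cut, then $U_2^{vw}$ is independent of $(U^{vw},U_1^{vw})$ and has variance $y_{t-1}$, and so $y_{t+1}\ge\lambda^2y_{t-1}$. For $t>m$, let $t-j$ be the last cut time not exceeding $t$. Then $j\le m-1$, and
$$
 y_{t+1}\ge4^{-j}\lambda^2y_{t-j-1}\ge4^{j+2}y_{t-j-1}.
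$$
By induction, $\inf_{t\ge1}4^{-t}y_t>0$.

Consider a site on the $w$ side of the tree edge, at tree distance $p$ from $w$. It carries the $Z$ coordinate of the last edge on the tree path from $v$. In the reduced recursion, each $Z$ coordinate on this path has exactly one nonzero input, and blocking does not change variances. This coordinate therefore has variance $(2\Delta)^{-2p}y_{n-1-p}$ at time $n>p+1$. The orientation $(w,v)$ gives the same conclusion on the other side.

So every site has a coordinate whose variance under $\tilde\pi_n$ is eventually at least a positive multiple of $4^n$. This proves the first claim. The variance of that coordinate under $\pi_n$ is bounded and both laws are Gaussian, which proves the second. \qed

\subsection{Proof of Theorem \ref{thm:lower}(b)}

Here an unstable variable is observed only through a neighbour. For each oriented edge $(v,w)$ of $G$, place a scalar coordinate $U^{vw}$ at $v$ and a scalar coordinate $Z^{vw}$ at $w$. Give both the drift $\tanh(64\,U^{vw})$, and let $h$ be the projection onto the $Z$ coordinates. The drift is bounded and has bounded derivatives. The $Z$ components of $e$ are observed, and the difference between its $U$ and $Z$ components equals the corresponding difference for $r$. So \eqref{eq:det} holds with an absolute constant.

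Prediction, blocking and correction all preserve independence between the pairs $(U^{vw},Z^{vw})$. Let $v$ be a border site, with a neighbour $w$ in another block. Blocking makes $U^{vw}$ and $Z^{vw}$ independent at every step, so correction never changes the law of $U^{vw}$. Its law under $\tilde\pi_n$ is therefore the unconditional law of
$$U_n=\tanh(64\,U_{n-1})+\sigma\xi_n,\qquad U_0=0,$$
which is symmetric. The error at $v$ is at least $\E(|U_n-U_n'|^2\wedge1)$, where $U_n'$ is an independent copy of $U_n$.

For $y\ne0$ and any $\sigma$, the density of $y+\sigma\xi_n$ on $(-|y|/2,|y|/2)$ is at most $1/(2|y|)$. Splitting the expectation at this interval gives $\E|y+\sigma\xi_n|^{-1/2}\le2\sqrt2\,|y|^{-1/2}$. Since $|\tanh x|\ge\min(|x|,1)/2$, it follows that
$$
 \E|U_n|^{-1/2}\le4+\tfrac12\,\E|U_{n-1}|^{-1/2}\qquad(n\ge2).
$$
As $\E|U_1|^{-1/2}<\infty$, we get $\limsup_n\E|U_n|^{-1/2}\le8$. Markov's inequality gives $\liminf_n\mathbf P(|U_n|>2^{-8})\ge1/2$. Given $U_n$, the copy $U_n'$ has the opposite sign with probability $1/2$. Hence $\liminf_n\E(|U_n-U_n'|^2\wedge1)\ge2^{-18}$. \qed

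\end{document}
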